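# The primal sequence of the fast dual proximal gradient method: finite length, separability and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast dual proximal gradient method (FDPG) of Beck and Teboulle minimizes $f(x)+g(Ax)$ with $f$ strongly convex and $g$ convex. When a dual solution exists, its primal error is $O(1/k)$, the square root of the dual rate. We ask whether this loss occurs on a given problem. We show that the primal sequence always has finite length, and that its error is $o(1/k)$ outside a set of iterations of density zero. If $f$ and $g$ are finite sums of univariate functions, smooth or not, the square root can be removed at the cost of a factor depending only on $A$. The unaccelerated method then has primal error $O(1/k)$, a computable iterate of FDPG has error $O(k^{-3/2})$, and a two-phase variant has error $O(1/k^2)$. The last iterate of FDPG has error $o(1/k)$ on these problems, and no better rate holds even with one variable. With infinitely many variables, a single problem can come within any prescribed margin of the Beck–Teboulle bound, constant included, infinitely often.

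*Keywords:* Dual-based methods; Separable convex optimization; Error bounds; Rate of convergence

## 1. Introduction

In this paper we study the primal points produced by dual gradient methods for minimizing $f(x)+g(Ax)$, where $f$ is $\sigma$-strongly convex and $g$ is convex. Beck and Teboulle [4] obtained FDPG by applying FISTA [3] to the dual problem. For $L\ge\|A\|^2/\sigma$ and any dual solution $y^*$, they proved

$$\|x_k-x^*\|\le 2\sqrt{L/\sigma}\;\frac{\|y_0-y^*\|}{k}.\tag{1.1}$$

They also gave an $O(1/\sqrt k)$ bound for the unaccelerated scheme, which is Tseng's alternating minimization method (AM) [19]. Both bounds come from taking the square root of an estimate for the dual objective. We ask whether this loss is real on a given problem, and in particular on a separable one, where dual methods are most attractive.

To our knowledge, these orders remain the best known for the two methods in the absence of smoothness or growth conditions [11,13], including for separable resource allocation [2]. The order $1/k$ is optimal for first-order methods when $A$ and the dimension may vary with $k$ [16]. Linear rates are available under smoothness and polyhedrality assumptions [12]. A more strongly damped momentum gives dual error $o(1/k^2)$ [1], and hence primal error $o(1/k)$, but that result does not cover FDPG. For Lipschitz $g$, Kim and Fessler [8] bounded the primal *objective* error by $O(1/k)$ for AM and by $O(k^{-3/2})$ for the best iterate of a modified FDPG. These bounds do not improve the rates for the distance.

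Assuming that a dual solution exists, we answer the question in three parts.

- On every problem, in Hilbert spaces as well, FDPG satisfies $\sum_k k\|x_k-x^*\|^2<\infty$, and its primal path has finite length. Both bounds are dimension free (Theorem 4.1).
- On separable problems with finitely many variables and constraints, AM already has primal error $O(1/k)$. A computable iterate of FDPG has error $O(k^{-3/2})$, and a two-phase variant has error $O(1/k^2)$. The bounds contain a condition number of $A$ (Theorem 4.2). For every $A$ without zero rows or columns, one bivariate term restores the old worst-case orders of AM and FDPG (Theorem 4.3).
- On the same separable problems, the last iterate of FDPG has error $o(1/k)$, as does AM, and this cannot be improved (Theorem 5.1). For separable problems in $\ell_2$, not even the constant 2 in (1.1) can be improved asymptotically (Theorem 5.2).

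*Outline.* Section 2 presents the model and examples. Section 3 derives energy estimates for the two methods. The rates are proved in Section 4, and the slowly converging examples are built in Section 5.

## 2. The optimization model and examples

We consider

$$\text{(P)}\qquad \min_x\ f(x)+g(Ax),$$

where $f:\mathbb E\to(-\infty,\infty]$ and $g:\mathbb V\to(-\infty,\infty]$ are proper, closed and convex, $f$ is $\sigma$-strongly convex, and $A\ne0$ is a bounded linear map between real Hilbert spaces.

We call (P) *separable* if $\mathbb E=\mathbb R^n$, $\mathbb V=\mathbb R^m$, $f(x)=\sum_jf_j(x_j)$ and $g(v)=\sum_ig_i(v_i)$. In this case we put

$$\chi=\chi(A)=\max\{\|A_{IJ}^{-1}\|:\ A_{IJ}\text{ is a nonsingular square submatrix of }A\}.$$

If $A$ is totally unimodular, these inverses have entries $0,\pm1$, so $\chi\le\min\{m,n\}$.

**Example 2.1** (*Resource allocation*). Here $-f_j$ is a strongly concave utility on an interval, and $g$ is the indicator of $\{v\le b\}$; see [2,4]. For a single budget constraint $\sum_jx_j\le b$ we have $\chi=1$, whatever the number of users.

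**Example 2.2** (*Denoising on a graph*). Anisotropic total variation denoising has $f(x)=\frac12\|x-d\|^2$ and $g=\lambda\|\cdot\|_1$, and $A$ is an oriented incidence matrix. This matrix is totally unimodular.

**Example 2.3** (*Entropic transport*). Here $f_j(s)=s\ln s+c_js$ on $[0,1]$, the totally unimodular matrix $A$ computes the marginals, and $g$ fixes them. The $f_j$ are strongly convex, but their derivatives are not Lipschitz.

## 3. The dual-based methods and their residuals

### 3.1. The dual problem and the two methods

The dual problem is to minimize $\Phi=F+G$, where $F(y)=f^*(A^Ty)$ and $G(y)=g^*(-y)$. Put $x(y)=\nabla f^*(A^Ty)$, so that $\nabla F(y)=Ax(y)$. We assume throughout that $\Phi$ has a minimizer $y^*$. Then $x^*=x(y^*)$ solves (P), and $-y^*\in\partial g(Ax^*)$. We write $R=\|y_0-y^*\|$.

Replacing $f$, $A$, $g$, $y$ by $f/\sigma$, $A/\sqrt{\sigma L}$, $g(\sqrt{\sigma L}\,\cdot)/\sigma$, $\sqrt{L/\sigma}\,y$ leaves the primal iterates unchanged. We therefore take

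$$\sigma=L=1,\qquad \|A\|\le1.$$

To restore the constants in a primal bound, replace $\chi R$ by $L\chi R$, or replace $R$ by $\sqrt{L/\sigma}\,R$ if $\chi$ is absent.

Both methods start from $w_1=y_0$ and compute, for $k\ge1$,

$$u_k=x(w_k),\quad v_k=\operatorname{prox}_g(Au_k-w_k),\quad y_k=w_k-(Au_k-v_k),\quad x_k=x(y_k).\tag{3.1}$$

This is a proximal gradient step on $\Phi$ [4, Lemma 3.2]. AM then sets $w_{k+1}=y_k$. FDPG sets

$$w_{k+1}=y_k+\beta_k(y_k-y_{k-1}),\qquad \beta_k=\frac{t_k-1}{t_{k+1}},$$

where $t_0=0$ and $t_k$ is the positive root of $t_k^2-t_k=t_{k-1}^2$. We have $(k+1)/2\le t_k\le k$ and $t_{k+1}-t_k\le1$ for $k\ge1$, and $t_k/k\to1/2$.

Define $d_k=w_k-y_k$ and the computable *residual* $r_k=Ax_k-v_k$. By (3.1), $-y_k\in\partial g(v_k)$. Hence $-v_k\in\partial G(y_k)$ and $r_k\in\partial\Phi(y_k)$.

For FDPG, put $z_0=y_0$ and $z_k=y_{k-1}+t_k(y_k-y_{k-1})$. Then

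$$t_k^2w_k=t_{k-1}^2y_{k-1}+t_kz_{k-1},\qquad z_k=z_{k-1}-t_kd_k,\qquad t_k^2y_k=t_{k-1}^2y_{k-1}+t_kz_k.\tag{3.2}$$

In particular, $y_k$ is a convex combination of $z_1,\dots,z_k$.

### 3.2. Energy estimates

We first add two terms to the basic inequality of [3, Lemma 2.3].

**Lemma 3.1.** *For both methods, $\|r_k\|\le\|d_k\|$, and for all $y\in\operatorname{dom}G$,*

$$2(\Phi(y_k)-\Phi(y))\le2\langle d_k,w_k-y\rangle-\|d_k\|^2-\|r_k\|^2-\|u_k-x(y)\|^2.\tag{3.3}$$

**Proof.** A convex function $\phi$ with 1-Lipschitz gradient satisfies [14, Theorem 2.1.5]

$$\phi(b)\ge\phi(a)+\langle\nabla\phi(a),b-a\rangle+\tfrac12\|\nabla\phi(b)-\nabla\phi(a)\|^2.$$

For $\phi=f^*$ this gives

$$F(y)\ge F(w)+\langle\nabla F(w),y-w\rangle+\tfrac12\|x(y)-x(w)\|^2.\tag{3.4}$$

The function $\phi=\frac12\|\cdot\|^2-F$ is also convex with 1-Lipschitz gradient, and $\nabla\phi(w_k)-\nabla\phi(y_k)=r_k$. Hence $\|r_k\|\le\|d_k\|$ and

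$$F(y_k)\le F(w_k)-\langle\nabla F(w_k),d_k\rangle+\tfrac12\|d_k\|^2-\tfrac12\|r_k\|^2.$$

Combining this with (3.4) at $w=w_k$ and with $G(y)\ge G(y_k)-\langle v_k,y-y_k\rangle$ gives (3.3). □

Set $\tau_k=t_k^2$ for FDPG. For AM, set $\tau_k=k$ and $z_k=y_k$. Define $E_0(y)=\|y_0-y\|^2$ and

$$E_k(y)=2\tau_k(\Phi(y_k)-\Phi(y))+\|z_k-y\|^2.$$

**Lemma 3.2.** *For both methods and every $y\in\operatorname{dom}G$, the sequence $E_k(y)$ is nonincreasing. FDPG satisfies*

$$\sum_{k\ge1}\Big(t_k^2\|r_k\|^2+t_k\|u_k-x^*\|^2+t_k^2\|u_{k+1}-x_k\|^2\Big)\le R^2.\tag{3.5}$$

*AM satisfies $k\|r_k\|\le R$ and $k\|r_k\|\to0$.*

**Proof.** For FDPG, add $t_k$ times (3.3) at $y$ and, if $k\ge2$, $t_{k-1}^2$ times (3.3) at $y_{k-1}$. By (3.2),

$$E_k(y)+t_k^2\|r_k\|^2+t_k\|u_k-x(y)\|^2+t_{k-1}^2\|u_k-x_{k-1}\|^2\le E_{k-1}(y).$$

Summing with $y=y^*$ gives (3.5).

For AM, use the weights $1$ and $k-1$ together with $\|r_k\|\le\|d_k\|$. This yields $E_k(y)+(2k-1)\|r_k\|^2\le E_{k-1}(y)$, so $\sum_k(2k-1)\|r_k\|^2\le R^2$. Also $d_{k+1}-r_k=v_k-v_{k+1}$, so monotonicity of $\partial G$ gives $\langle d_{k+1}-r_k,d_{k+1}\rangle\le0$. Thus $\|r_{k+1}\|\le\|d_{k+1}\|\le\|r_k\|$. The two claims follow by summing over $i\le k$ and over $k/2<i\le k$. □

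**Remark 3.1.** The bound $\|r_k\|\le R/k$ is known for the proximal gradient method [18]. Weighted summability of residuals for FISTA is studied in [10]. We also need the two primal terms in (3.5).

## 4. Rate of convergence analysis

### 4.1. The primal sequence on a general problem

**Theorem 4.1.** *The primal sequence of FDPG satisfies*

$$\sum_{k\ge1}k\|x_k-x^*\|^2\le2R^2,\qquad\sum_{k\ge1}t_k^2\|x_{k+1}-x_k\|^2\le12R^2,\qquad\sum_{k\ge1}\|x_{k+1}-x_k\|\le6R.$$

*Moreover, $k\|x_k-x^*\|\to0$ outside a set of indices of density zero.*

**Proof.** Minimizing over $u_{k+1}$ shows that

$$t_{k+1}\|u_{k+1}-x^*\|^2+t_k^2\|u_{k+1}-x_k\|^2\ge\frac{t_{k+1}t_k^2}{t_{k+1}+t_k^2}\|x_k-x^*\|^2.$$

The fraction equals $t_{k+1}-1\ge k/2$, so (3.5) gives the first bound. By Kronecker's lemma, the Cesàro means of $k^2\|x_k-x^*\|^2$ tend to zero. This implies the last assertion.

For the second bound, let $\Delta_k=y_k-y_{k-1}$ and $a_k=\langle r_k,\Delta_k\rangle$. By Lemma 3.2, all $z_k$, and hence all $y_k$, lie within $R$ of $y^*$. Therefore $t_k\|\Delta_k\|\le2R$ and $t_k|a_k|\le2R\|r_k\|$.

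Strong convexity of $f$, monotonicity of $\partial G$ and $\Delta_{k+1}=\beta_k\Delta_k-d_{k+1}$ give

$$\|x_{k+1}-x_k\|^2\le\langle r_{k+1}-r_k,\Delta_{k+1}\rangle=a_{k+1}-\beta_ka_k+\langle r_k,d_{k+1}\rangle.$$

With $S^2=\sum_{k=1}^Nt_k^2\|x_{k+1}-x_k\|^2$, we obtain

$$S^2\le t_N^2a_{N+1}+\sum_{k=1}^N(t_{k-1}^2-t_k^2\beta_k)a_k+\sum_{k=1}^Nt_k^2\|r_k\|\,\|d_{k+1}\|.$$

The first term is at most $2R^2$ by (3.5). In the second, the coefficient of $a_k$ equals $t_{k-1}^2(t_{k+1}-t_k)/t_{k+1}\in[0,t_k]$. Since $\sum_kt_k^{-2}\le3$, this term is at most $2R\sum_k\|r_k\|\le4R^2$.

For the third term, $d_{k+1}=r_{k+1}+A(u_{k+1}-x_{k+1})$ gives

$$\|d_{k+1}\|\le\|r_{k+1}\|+\|u_{k+1}-x_k\|+\|x_{k+1}-x_k\|.$$

By Cauchy–Schwarz and (3.5), the third term is thus at most $R(2R+S)$. Hence $S^2\le8R^2+RS$, which implies $S^2\le12R^2$. One more use of Cauchy–Schwarz bounds the length by $\sqrt{3\cdot12}\,R=6R$. □

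**Remark 4.1.** There is no such length bound for FISTA iterates in general, since in Hilbert space they need not converge strongly [6].

### 4.2. The primal sequence on a separable problem

Separability makes the primal error linear in the residual.

**Lemma 4.1.** *If (P) is separable and $r\in\partial\Phi(y)$, then $\|x(y)-x^*\|\le\chi\|r\|$.*

**Proof.** Write $r=Ax-v$, where $x=x(y)$ and $-y\in\partial g(v)$. Put

$$M=[A,\,-I],\qquad\xi=(x-x^*,\,v-Ax^*),\qquad\eta=M^T(y-y^*).$$

Then $M\xi=r$. Monotonicity of the scalar subdifferentials gives $\xi_j\eta_j\ge\xi_j^2$ for $j\le n$, and $\xi_j\eta_j\ge0$ for $j>n$.

The polyhedron $P=\{\zeta:M\zeta=r,\ \zeta_j\in\mathbb R_+\xi_j\text{ for all }j\}$ contains $\xi$. A recession direction $\zeta$ of $P$ satisfies $M\zeta=0$, so $\sum_j\zeta_j\eta_j=0$, and all terms of this sum are nonnegative. This forces $\zeta_j=0$ for $j\le n$, and then $M\zeta=0$ gives $\zeta=0$. Hence $P$ is the convex hull of its vertices.

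The columns of $M$ on the support of a vertex are linearly independent. Extend them to a basis consisting of the columns $J$ of $A$ and the columns $-e_i$, $i\notin I$. If $J$ is empty, the first $n$ coordinates of the vertex vanish. Otherwise $A_{IJ}$ is nonsingular, and these coordinates are $A_{IJ}^{-1}r_I$ padded with zeros. In both cases their norm is at most $\chi\|r\|$, and convexity completes the proof. □

**Remark 4.2.** Lemma 4.1 is a nonlinear form of a classical property of weighted least squares [5,17], and sign-conformal arguments of this kind are standard in network sensitivity analysis [7]. What is new here is its use for the rates of dual methods. The idea of controlling primal quantities by small dual gradients appears in [8,15].

For the fastest rate we use a theorem of Lee, Park and Ryu [9, Theorem 1]. For each $k$, their method FISTA-G makes $k+1$ proximal gradient steps with preassigned momentum coefficients. From a starting point $\bar y$ it returns a point $\hat y$ with

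$$\operatorname{dist}(0,\partial\Phi(\hat y))^2\le c_0\,\frac{\Phi(\bar y)-\Phi(y^*)}{k^2},\tag{4.1}$$

where $c_0$ is an absolute constant. Running it after FISTA is also proposed in [9].

**Theorem 4.2.** *Let (P) be separable.*

*(a) AM satisfies $\|x_k-x^*\|\le\chi R/k$ and $\|x_k-x^*\|=o(1/k)$.*

*(b) FDPG satisfies $\sum_kt_k^2\|x_k-x^*\|^2\le\chi^2R^2$, and hence $\|x_k-x^*\|=o(1/k)$. If $i(k)$ minimizes $\|r_i\|$ over $1\le i\le k$, then*

$$\|x_{i(k)}-x^*\|\le\sqrt{12}\,\chi R/k^{3/2}.$$

*(c) If FISTA-G is started from the FDPG iterate $y_k$, then after $2k+1$ steps in total,*

$$\|x(\hat y)-x^*\|\le\sqrt{2c_0}\,\chi R/k^2.$$

**Proof.** Parts (a) and (b) follow from Lemmas 3.2 and 4.1, using $\sum_{i\le k}t_i^2\ge k^3/12$. For (c), Lemma 3.2 gives $\Phi(y_k)-\Phi(y^*)\le2R^2/k^2$. Insert this in (4.1) and apply Lemma 4.1. □

**Remark 4.3.** The order in (c) is optimal for dual methods with preassigned coefficients. Take $A=1$, $g=\delta_{\{0\}}$ and $f(x)=x^2/(2\lambda)$ with $0<\lambda\le1$. After $k$ steps the error is $|\lambda p(\lambda)|R$, where $\deg p\le k$ and $p(0)=1$. By Markov's polynomial inequality, its supremum over $\lambda$ is at least $R/(2(k+1)^2)$.

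### 4.3. Comparison to problems with one bivariate term

The improvement is not merely a consequence of fixing $A$.

**Theorem 4.3.** *Let the matrix $A$ have no zero row or column. Fix two coordinates of $x$, or two coordinates of $v$. There is $c>0$ with the following property. For each $k$ there is a problem with matrix $A$, separable except for one term in these two coordinates, and a starting point with $R\le1$, such that FDPG satisfies*

$$\min_{1\le i\le k}\|x_i-x^*\|\ge c/k.$$

*The same statement holds for AM with $c/\sqrt k$.*

**Proof.** We construct a starting point with primal error of order $\varepsilon$ and residual $O(\varepsilon^2)$.

Let $B$ index the two columns of $M=[A,-I]$ that belong to the chosen coordinates. For a set $S$ of other columns, put $W_S=\{s\in\mathbb R^2:M_Bs\in\operatorname{range}M_S\}$. Since $M_B\neq0$, we have $W_\emptyset\ne\mathbb R^2$. Since no coordinate vanishes identically on $\ker M$, we have $W_S\ne\{0\}$ when $S$ contains all other columns.

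Take a minimal $S$ with $W_S\neq\{0\}$. Its columns are independent. Also $\dim W_S=1$, because adding a column raises the dimension by at most one. Since $W_S^\perp=\{M_B^Ty:M_S^Ty=0\}$, we can choose:

- $\bar\xi\in\ker M$, supported in $S\cup B$, with $\bar\xi_B\ne0$;
- $\bar y$ with $\|\bar y\|=1/2$ and $M_S^T\bar y=0$, such that $\nu=M_B^T\bar y$ is nonzero and orthogonal to $\bar\xi_B$;
- $y'$ with $M_S^Ty'=\bar\xi_S$.

Pad $\nu$ with zeros and set

$$y_0=\bar y+\varepsilon y',\qquad\eta=M^Ty_0,\qquad\xi=\varepsilon\bar\xi+\kappa\varepsilon^2\nu.$$

Partition the coordinates into $B$ and singletons. We claim that $\langle\eta_J-\xi_J,\xi_J\rangle\ge0$ for every block $J$. On $S$ we have $\eta=\xi$, and outside $S\cup B$ we have $\xi=0$. On $B$ the expression equals

$$\varepsilon^2\big(\kappa\|\nu\|^2+\langle M_B^Ty'-\bar\xi_B,\bar\xi_B\rangle\big)+O(\varepsilon^3),$$

which is positive for a large fixed $\kappa$ and all small $\varepsilon$.

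Let $f(x)+g(v)$ be the sum of the block functions

$$h_J(s)=\tfrac12\|s\|^2+\max\{0,\langle\eta_J-\xi_J,s\rangle\}.$$

Since $0\in\partial h_J(0)$, we have $x^*=0$ and may take $y^*=0$. Since $\eta_J\in\partial h_J(\xi_J)$, the first $n$ coordinates of $\xi$ form $x_0=x(y_0)$, and $r=M\xi\in\partial\Phi(y_0)$. The first $n$ coordinates of $\bar\xi\in\ker M\setminus\{0\}$ are not all zero. So for small $\varepsilon$,

$$R\le1,\qquad\|x_0\|\ge c_1\varepsilon,\qquad\|r\|\le c_2\varepsilon^2,$$

with $c_1,c_2>0$ independent of $\varepsilon$.

Let $D=\max_{i\le k}\|z_i-y_0\|$. For $i\le k$, (3.4) and convexity of $G$ give $\Phi(y_i)-\Phi(y_0)\ge\frac12\|x_i-x_0\|^2-\|r\|D$. Since $E_i(y_0)\le0$,

$$\tau_i\|x_i-x_0\|^2+\|z_i-y_0\|^2\le2\tau_i\|r\|D.$$

It follows that $D\le2\tau_k\|r\|$ and $\|x_i-x_0\|\le2\sqrt{\tau_k}\|r\|$. Choosing $\varepsilon=c_3/\sqrt{\tau_k}$ with $c_3$ small gives $\|x_i\|\ge c_1\varepsilon/2$ for all $i\le k$. □

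## 5. Sharpness of the last-iterate rates

### 5.1. Sliding and bouncing

In this section $g=\delta_{\{0\}}$, so $G=0$ and $d_k=\nabla F(w_k)$. We write $s_+=\max\{s,0\}$, and $\asymp$ means that a ratio stays between positive constants.

A *ramp* $(p,b,\alpha,h)$ consists of a unit vector $p$, numbers $b\ge0$ and $\alpha>0$, and a *height* $h\in(0,\infty]$. It stands for a primal variable with column $\alpha p$ and cost $s^2/2+\alpha bs$ on $0\le s\le h/\alpha$. This variable and its contribution to $\nabla F(y)$ are, respectively,

$$\min\{h/\alpha,\ \alpha(\langle p,y\rangle-b)_+\}\qquad\text{and}\qquad\min\{h,\ \alpha^2(\langle p,y\rangle-b)_+\}\,p.$$

A countable family of ramps with $\sum\alpha^2\le1$ defines a problem with $\|A\|\le1$, $x^*=0$ and $y^*=0$.

The *flat side* of a ramp is $\{y:\langle p,y\rangle<b\}$. For a finite family, let $C$ be the intersection of the flat sides. While $w_k$ stays in the closure of $C$, the run of FDPG is in *free flight*: by (3.2), $y_k=w_k$, and both $z_k$ and $t_k^2(y_k-z_k)$ are constant. The run *settles at* $\ell$ if $y_K\in C$ and $z_K=\ell\in C$ for some $K$. It then stays in free flight, and $y_k\to\ell$.

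The first lemma shows that a very low ramp sets a settled run in motion again.

**Lemma 5.1.** *Suppose the run for a finite family settles at $\rho p$, where $\|p\|=1$, $0<b<\rho$ and $bp\in C$. Add the ramp $(p,b,\alpha,\varepsilon)$. One may also add finitely many ramps of height $\varepsilon^{1/4}$, with their other parameters fixed, whose flat sides contain $bp$ and $\rho p$. As $\varepsilon\to0$, the new run has an index $N$ with*

$$t_N\asymp\varepsilon^{-1/2},\qquad\langle p,y_N\rangle<b,\qquad y_N\to bp,\qquad z_N\to(2b-\rho)p.$$

**Proof.** Let $C'$ be the intersection of the flat sides of all ramps except $(p,b,\alpha,\varepsilon)$. Fix $K$ so large that the old run has $z_K=\rho p$, and its iterate $\bar y=y_K$ lies in $C'$ with $\langle p,\bar y\rangle>b$. In the new run, $y_K\to\bar y$ and $z_K\to\rho p$.

Continue from index $K$ with the constant gradient $\varepsilon p$. By (3.2) and $\sum_{i\le k}t_i^3=t_k^4/2+O(t_k^3)$, we have, uniformly for $\varepsilon t_k^2\le2\rho$,

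$$z_k=(\rho-\varepsilon t_k^2)p+o(1),\qquad y_k=\Big(\rho-\frac{\varepsilon t_k^2}{2}\Big)p+\frac{t_K^2}{t_k^2}(\bar y-\rho p)+o(1).$$

Also $w_k=y_k+\varepsilon p$ for $k>K$. Let $k'>K$ be the first index with $\langle p,w_{k'}\rangle<b+\varepsilon/\alpha^2$. Then $\varepsilon t_{k'}^2\to2(\rho-b)$. Up to that index, $w_k$ stays within $o(1)$ of the broken line from $\bar y$ through $\rho p$ to $bp$, which lies in $C'$. The true run therefore agrees with this continuation until $w_{k'}$ is computed.

The gradients in steps $k'$ and $k'+1$ are $O(\varepsilon)$, so they change $z$ by $o(1)$. Moreover, $\langle p,y_{k'}\rangle<b+\varepsilon/\alpha^2$, and the next step decreases $\langle p,y\rangle$ by an amount $\asymp\sqrt\varepsilon$. Thus $N=k'+1$ has the stated properties. □

The second lemma shows that a higher ramp acts as a mirror, and that its primal variable is briefly of order $1/k$.

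**Lemma 5.2.** *Fix a small $\theta>0$. Consider runs, indexed by a sequence $\varepsilon\to0$, whose families contain a ramp $(\nu,c,\sin\theta,h)$ with $h\ge\varepsilon^{1/4}$. Suppose that at an index $k$ with $t_k\asymp\varepsilon^{-1/2}$,*

$$\langle\nu,y_k\rangle\le c<\langle\nu,w_{k+1}\rangle,\qquad y_k\to q,\qquad z_k\to\bar z,\qquad\zeta:=\langle\nu,\bar z\rangle-c>0.$$

*Suppose also that all other ramps vanish in a fixed neighborhood of $q$. Put $k_1=k+\lfloor\pi/(2\theta)\rfloor$ and $k_2=k+\lfloor\pi/\theta\rfloor+3$. Then, for small $\varepsilon$, the variable of this ramp in $x_{k_1}$ equals $2\zeta(1+O(\theta))/k_1$, and*

$$y_{k_2}\to q,\qquad\langle\nu,y_{k_2}\rangle<c,\qquad z_{k_2}=\bar z-2\zeta\nu+O(\zeta\theta).$$

*The implied constants in $O(\theta)$ and $O(\zeta\theta)$ are absolute.*

**Proof.** We have $y_k-y_{k-1}=(z_k-y_k)/(t_k-1)$, and hence $\langle\nu,q\rangle=c$. During the fixed number of steps up to $k_2$, the iterates stay within $O(\sqrt\varepsilon)$ of $y_k$. So the height $h$ is not reached, and no other ramp acts.

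The numbers $a_i=t_k(\langle\nu,y_{k+i}\rangle-c)$ therefore obey

$$a_{i+1}=\omega_i-\sin^2\theta\,(\omega_i)_+,\qquad\omega_i=a_i+\beta_{k+i}(a_i-a_{i-1}).$$

As $\varepsilon\to0$, we have $\beta_{k+i}\to1$ and $a_0-a_{-1}\to\zeta$, and all limit points of $a_0$ lie in $[-\zeta,0]$. By compactness and continuity, it suffices to treat the limiting recursion.

For $0\le i\le i_*=\lfloor\pi/\theta\rfloor$, its solution is

$$a_i=\cos^i\theta\,(a_0\cos i\theta+\zeta\cot\theta\,\sin i\theta).$$

Indeed, this formula solves $a_{i+1}=\cos^2\theta\,(2a_i-a_{i-1})$ with the given initial values. It is nonnegative for $1\le i\le i_*$, as one sees at $a_0=0$ and $a_0=-\zeta$. In this range,

$$a_i\sin\theta=\zeta(\sin i\theta+O(\theta)),\qquad a_i-a_{i-1}=\zeta(\cos i\theta+O(\theta)).$$

The first relation and $k_1/t_k\to2$ give the claim about $x_{k_1}$.

Next, $a_{i_*}\le2\zeta$, and each of the following three increments is $-\zeta(1+O(\theta))$. Hence $a_{i_*+3}\le-\zeta/2$, and the definition of $z_{k_2}$ gives $\langle\nu,z_{k_2}\rangle-c=-\zeta(1+O(\theta))$. Since $z$ has changed only along $\nu$, the proof is complete. □

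### 5.2. Two slowly converging problems

Both examples are built in stages. Each stage adds ramps of arbitrarily small height and secures a strict inequality at one arbitrarily late iterate. A fixed iterate depends continuously on $\nabla F$ in the uniform norm. If the heights decrease quickly enough, all these inequalities therefore persist for the union of the stages.

**Theorem 5.1.** *For every positive sequence $\gamma_k\to0$ there is a problem with $\mathbb E=\mathbb V=\mathbb R$, $A=1$ and $R=1$ on which FDPG satisfies $|x_k-x^*|>\gamma_k/k$ for infinitely many $k$.*

**Proof.** Fix a small $\theta$. Start with $y_0=1$ and the ramp $(-1,0,\sin\theta,\infty)$. The run settles at $1$.

Suppose that before stage $j\ge1$ the run settles at $\rho>0$. Add the ramp $(1,2\rho/5,2^{-j},\varepsilon)$. By Lemma 5.1, the run enters free flight near $2\rho/5$ with $z\to-\rho/5$. It reaches $0$ at an index with $t_k\asymp\varepsilon^{-1/2}$, and Lemma 5.2 applies with $\zeta=\rho/5$. The run then settles at $\frac\rho5(1+O(\theta))\in(0,2\rho/5)$, and

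$$k_1|F'(y_{k_1})|\ge\tfrac\rho5\sin\theta.$$

For small $\varepsilon$, the right-hand side exceeds $\gamma_{k_1}$.

The final $F$ is convex, $F'$ is 1-Lipschitz, and $F'(0)=0$. The one-variable problem with $f=F^*$ and $A=1$ has the same dual function, and for it $x_k=F'(y_k)$ and $x^*=0$. □

In this example $\rho$ shrinks at each stage. With infinitely many dimensions we can keep $\rho$ almost constant, by deflecting the run into a new direction each time.

**Theorem 5.2.** *For every $\gamma\in(0,1)$ there is a problem with $\mathbb E=\mathbb V=\ell_2$, $g=\delta_{\{0\}}$, $R=1$, and $f$ a sum of univariate quadratics restricted to intervals, on which FDPG satisfies*

$$\limsup_{k\to\infty}\,k\|x_k-x^*\|\ge2-\gamma.$$

**Proof.** Start with no ramps and with a coordinate vector as $y_0$. We maintain three properties: only finitely many dual coordinates are in use, $0\in C$, and the run settles at some $\rho p$ with $\|p\|=1$ and $\rho>1-\gamma/2$.

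At stage $j\ge1$, take two unused coordinate vectors $e,e'$. Choose $b>0$, and then $\delta\in(0,b/\rho)$, so small that $\pm bp\in C$ and

$$(\rho-6b)\cos\delta>1-\gamma/2.\tag{5.1}$$

Define the unit vectors

$$s_0=-p,\quad s_1=p\sin\delta+e\cos\delta,\quad s_2=p\sin\delta-e\cos\delta,\quad s_3=p\sin\delta+e'\cos\delta.$$

Consider the broken line of length $\rho-b$ that starts at $bp$ and has the successive vertices

$$q_1=-bp,\quad q_2=q_1+bs_1,\quad q_3=q_2+(1+\delta)bs_2,\quad\ell=q_3+(\rho-(5+\delta)b)s_3.$$

For $i=1,2,3$, place a mirror through $q_i$ with unit normal $\nu_i=(s_{i-1}-s_i)/\|s_{i-1}-s_i\|$. It reflects the direction $s_{i-1}$ into $s_i$. The three half-spaces $\langle\nu_i,y-q_i\rangle<0$ are

$$\langle p+s_1,y-q_1\rangle>0,\qquad\langle e,y\rangle<b\cos\delta,\qquad\langle e+e',y\rangle>-b\delta\cos\delta.$$

The $i$th half-space contains $0$, $\rho p$, $\ell$ and the two points $q_{i'}$ with $i'\ne i$. The only case that is not immediate is $\langle p+s_1,q_3-q_1\rangle=b(\delta+O(\delta^2))>0$. After its starting point, the broken line has $p$-coordinate in $[-b,b)$. Its other coordinates are along $e$ and $e'$, so it lies in $C$.

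Add the ramp $(p,b,\sin\theta,\varepsilon)$ and the three ramps $(\nu_i,\langle\nu_i,q_i\rangle,\sin\theta,\varepsilon^{1/4})$. Here $\theta$ is small relative to $b$ and $\delta$, and $4\sin^2\theta\le2^{-j}$. Let $\varepsilon\to0$, passing to subsequences where Lemma 5.2 requires convergence.

By Lemma 5.1, the run enters free flight near $bp$ with $z-y\to(\rho-b)s_0$. Each $q_i$ lies on exactly one mirror and is approached transversally. Along the way $\|z-y\|$ stays bounded away from zero, so $t_k\asymp\varepsilon^{-1/2}$ at each arrival. Lemma 5.2 thus applies three times in succession. Each time it reflects $z$ in the corresponding mirror, with an error that tends to zero with $\theta$.

The run therefore settles arbitrarily close to $\ell$. By (5.1), $\|\ell\|\ge\langle\ell,e'\rangle>1-\gamma/2$, so the three properties are preserved. At the second mirror, $\zeta$ is arbitrarily close to $(\rho-4b)\cos\delta$. By (5.1) and Lemma 5.2, $k_1\|x_{k_1}\|>2-\gamma$ there. The union of the stages has $\sum\alpha^2\le1$ and gives the required problem. □

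**Remark 5.1.** For the damped momentum of [1], Yang et al. [20] used a scalar construction to show that the little-$o$ estimate has no universal remainder rate. Theorem 5.1 concerns the original momentum and the gradient. We do not decide here whether the last primal iterate of FDPG has error $o(1/k)$ on every *nonseparable* problem of finite dimension.

To summarize, an error of order $1/k$ in FDPG can recur forever on a fixed problem in $\ell_2$, but only on a set of iterations of density zero. On finite separable problems, the primal distance can be brought down at the full dual rate $O(1/k^2)$. The last iterate of FDPG does not achieve this: its sharp rate there is $o(1/k)$, which alternating minimization also attains.

## References

[1] H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, SIAM J. Optim. 26 (2016) 1824–1834.

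[2] A. Beck, A. Nedić, A. Ozdaglar, M. Teboulle, An $O(1/k)$ gradient method for network resource allocation problems, IEEE Trans. Control Netw. Syst. 1 (2014) 64–73.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[4] A. Beck, M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, Oper. Res. Lett. 42 (2014) 1–6.

[5] A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990) 165–170.

[6] FISTA converges only weakly, preprint, arXiv:2612.10287, 2026.

[7] F. Granot, A.F. Veinott Jr., Substitutes, complements and ripples in network flows, Math. Oper. Res. 10 (1985) 471–497.

[8] D. Kim, J.A. Fessler, Fast dual proximal gradient algorithms with rate $O(1/k^{1.5})$ for convex minimization, arXiv:1609.09441, 2016.

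[9] J. Lee, C. Park, E.K. Ryu, A geometric structure of acceleration and its role in making gradients small fast, Adv. Neural Inf. Process. Syst. 34 (2021).

[10] B. Li, B. Shi, Y.-X. Yuan, Proximal subgradient norm minimization of ISTA and FISTA, arXiv:2211.01610, 2022.

[11] J. Lu, M. Johansson, Convergence analysis of approximate primal solutions in dual first-order methods, SIAM J. Optim. 26 (2016) 2430–2467.

[12] Z.-Q. Luo, P. Tseng, On the convergence rate of dual ascent methods for linearly constrained convex minimization, Math. Oper. Res. 18 (1993) 846–867.

[13] I. Necoara, A. Patrascu, Iteration complexity analysis of dual first-order methods for conic convex programming, Optim. Methods Softw. 31 (2016) 645–678.

[14] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[15] Y. Nesterov, How to make the gradients small, Optima 88 (2012) 10–11.

[16] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1–35.

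[17] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189–193.

[18] M. Teboulle, Y. Vaisbourd, An elementary approach to tight worst case complexity analysis of gradient based methods, Math. Program. 201 (2023) 63–96.

[19] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, SIAM J. Control Optim. 29 (1991) 119–138.

[20] Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu, No universal remainder rate for Chambolle–Dossal acceleration, arXiv:2609.31557, 2026.
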